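\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}

\def \proof {\noindent {\bf Proof.}\ \ }
\def \endproof {{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}}

\begin{document}

\title{On the number of measurements needed for exact reconstruction via $\ell_0$-minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lecu\'e and Mendelson showed that if a random vector $X$ in $\R^n$ has a small ball property, then $\sim d\log(en/d)$ independent copies of $X$ suffice to reconstruct every $d$-sparse vector by $\ell_0$-minimization. We show that under this assumption alone the estimate cannot be improved. We construct an isotropic, spiky vector that attains the worst case, leading constant included, as $n/d\to\infty$. Its small ball probability is fixed, while its small ball radius depends on $n$ and $d$.

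On the other hand, if $X$ is isotropic and its linear forms have subgaussian moments up to order $p\geq4$, the number of measurements can be reduced by a factor of order $\log\min\{p,2d,en/d\}$. The coordinates of $X$ may be dependent and discrete. In particular, $\sim d\log n/\log(2d)$ measurements suffice for every isotropic subgaussian vector, and random signs require that many. For all such vectors, basis pursuit therefore needs more measurements than $\ell_0$-minimization, by a factor that is unbounded when both $d$ and $n/d$ tend to infinity.
\end{abstract}

Let $X_1,\ldots,X_N$ be independent copies of a random vector $X=(x_1,\ldots,x_n)$, and let $\Gamma$ be the matrix with rows $N^{-1/2}X_i$. The basic problem of Compressed Sensing is to identify a $d$-sparse vector $x_0\in\R^n$ from $\Gamma x_0$. One may look for the solution of $\Gamma t=\Gamma x_0$ with the smallest support, which is $\ell_0$-minimization, or for the solution with the smallest $\ell_1$ norm, which is basis pursuit.

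For basis pursuit there is a benchmark that applies to every matrix: if $d\geq2$, it cannot reconstruct all $d$-sparse vectors unless $N\gtrsim d\log(en/d)$ (see \cite[Proposition~2.2.18]{CGLP}). The success of $\ell_0$-minimization is governed by a weaker, purely algebraic condition. Let $\Sigma_s$ be the set of $s$-sparse vectors in $\R^n$.

\begin{Definition}
A matrix $\Gamma$ satisfies ${\rm Ind}(s)$ if $\ker\Gamma\cap\Sigma_s=\{0\}$, that is, if any $s$ of its columns are linearly independent.
\end{Definition}

If ${\rm Ind}(2d)$ holds, $\ell_0$-minimization reconstructs every $d$-sparse vector. If it fails, two $d$-sparse vectors have the same measurements, and no procedure reconstructs both.

\begin{Definition}
The vector $X$ has the small ball property in $\Sigma_s$ with constants $u,\beta>0$ if $P(|\inr{X,t}|>u\norm{t}_2)\geq\beta$ for all nonzero $t\in\Sigma_s$.
\end{Definition}

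In \cite{LM14}, Lecu\'e and Mendelson measured the cost of convex relaxation by comparing two facts. The first is that for certain spiky vectors with the small ball property, basis pursuit needs polynomially many measurements. The second is the following estimate, which we quote from \cite[Theorem~D]{LM17}.

\begin{Theorem}\label{thm:LM}
For $0<\beta<1$ there are $c_0,c_1>0$, depending only on $\beta$, with the following property. If $X$ has the small ball property in $\Sigma_s$ with constants $u$ and $\beta$, and $N\geq c_0s\log(en/s)$, then $\Gamma$ satisfies ${\rm Ind}(s)$ with probability at least $1-2\exp(-c_1N)$.
\end{Theorem}

They also proved that with $\sim\log n$ subgaussian moments, basis pursuit succeeds with the same order of measurements. This suggests that the relaxation costs nothing for light-tailed vectors. Whether that is so depends on the accuracy of Theorem~\ref{thm:LM}, about which the benchmark for basis pursuit says nothing. If $X$ has a density then $N=s$ is enough, so the question concerns distributions that charge hyperplanes.

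Our first result is an example showing that Theorem~\ref{thm:LM} cannot be improved, even for isotropic vectors (those with $\E\inr{X,t}^2=\norm{t}_2^2$ for every $t$). It also identifies the best constant.

\vskip0.4cm
\noindent{\bf Theorem A.} \textit{For $0<\beta,\eps<1$ there is $K=K(\beta,\eps)$ for which the following holds. Let $s\geq2$ and $n\geq Ks$, and set
$$
N_*=\frac{s\log(n/s)}{\log(1/(1-\beta))}.
$$
\begin{enumerate}
\item There is a symmetric, isotropic vector $X$ that has the small ball property in all of $\R^n$, with constants $\beta$ and some $u=u(n,s,\beta,\eps)>0$, such that for $N\leq(1-\eps)N_*$, ${\rm Ind}(s)$ fails with probability at least $1-e^{-3s}$.
\item For every $X$ that has the small ball property in $\Sigma_s$ with constants $\beta$ and some $u>0$, and for $N\geq(1+\eps)N_*$, ${\rm Ind}(s)$ holds with probability at least $1-e^{-3s}$.
\end{enumerate}}
\vskip0.2cm

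The vector in Theorem~A is spiky, and our main result shows that no isotropic example can have light tails. Once an isotropic vector has many subgaussian moments, Theorem~\ref{thm:LM} can be improved, whatever the dependence between the coordinates.

\vskip0.4cm
\noindent{\bf Theorem B.} \textit{For $\kappa\geq1$ there are $c_1,c_2>0$, depending only on $\kappa$, for which the following holds. Let $p\geq4$ and $2\leq s\leq n$. Assume that $X$ is isotropic and that
\begin{equation}\label{eq:moments}
\norm{\inr{X,t}}_{L_q}\leq\kappa\sqrt q\,\norm{t}_2\qquad\text{for all }t\in\R^n\text{ and }2\leq q\leq p.
\end{equation}
If
$$
N\geq c_1\,\frac{s\log(en/s)}{\log\min\{p,\,s,\,en/s\}},
$$
then $\Gamma$ satisfies ${\rm Ind}(s)$ with probability at least $1-\exp(-c_2N)$.}
\vskip0.4cm

If $X$ is subgaussian, meaning that \eqref{eq:moments} holds for every $p$, the condition becomes
\begin{equation}\label{eq:sharp}
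N\gtrsim\frac{s\log n}{\log s}.
\end{equation}
For instance, when $n$ is at most a fixed power of $s$, the logarithm disappears and $N\sim s$ is enough.

The estimate \eqref{eq:sharp} is optimal for all $2\leq s\leq n$, by the classical counting argument for coin weighing. Let $X$ be uniformly distributed on $\{-1,1\}^n$ and put $d=\lfloor s/2\rfloor$. If ${\rm Ind}(s)$ holds, then $N\geq s$ and the sums of $d$ distinct columns are all different. Each coordinate of such a sum takes at most $d+1$ values, so $\binom nd\leq(d+1)^N$. Together these give \eqref{eq:sharp}. Thus, up to constants, \emph{random signs are the worst isotropic subgaussian measurements for $\ell_0$-minimization}.

Theorem~B also shows that convex relaxation has a cost for light-tailed vectors. For every $X$ as in Theorem~B and $2\leq d\leq n/2$, basis pursuit needs more measurements than $\ell_0$-minimization by a factor of at least $c(\kappa)\log\min\{p,d,en/d\}$. This factor is unbounded already for $p\sim\log n$, provided that $d$ and $n/d$ tend to infinity.

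The rate \eqref{eq:sharp} was known for particular ensembles. Bshouty and Mazzawi \cite{BM} showed that it is attained by $\{0,1\}$-matrices and is optimal among them. Ferber, Sah, Sawhney and Zhu \cite{FSSZ} found the sharp exponent for matrices of independent signs when $s$ is proportional to $N$. These results exploit the independence of the variables from which the entries are built. For a general isotropic subgaussian vector, the best bound known to us was $s\log(en/s)$, which follows from Theorem~\ref{thm:LM} or from the restricted isometry property \cite{MPT}.

Without independence there is no Littlewood--Offord inequality: $\inr{X,t}$ may have a large atom even when $t$ is flat. We prove a counting statement instead, in the spirit of \cite{FJLS}. It says that the supports of such vectors $t$ lie, up to a small error, in one of a few sets that are much smaller than $\{1,\ldots,n\}$. The idea of determining such sets from a short `fingerprint' and iterating comes from the container method \cite{BMS,ST}. We also use Maurey's empirical method and the boosting argument of Trevisan, Tulsiani and Vadhan \cite{TTV}.

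Finally, two questions are left open. Theorem~B is optimal when $p$ is at least a fixed power of $\min\{s,en/s\}$, but we do not know the right dependence on smaller $p$. We also do not know whether $\sim s\log(en/s)$ measurements can be necessary for an isotropic vector when both $u$ and $\beta$ are absolute constants and $s,n/s\to\infty$.

\section{Proof of Theorem~A}\label{sec:A}

We begin with the second part. Fix a set $S$ of $s$ coordinates, and let $V_i$ be the space of vectors supported in $S$ and orthogonal to $X_1,\ldots,X_i$. Conditionally on $X_1,\ldots,X_{i-1}$, the event $\{V_i=V_{i-1}\neq\{0\}\}$ has probability at most $1-\beta$. If $V_N\neq\{0\}$, at least $N-s$ of these events occur. Hence, for $N\geq s$,
\begin{equation}\label{eq:union}
P\big({\rm Ind}(s)\text{ fails}\big)\leq\binom ns\binom Ns(1-\beta)^{N-s}.
\end{equation}
Adding rows preserves ${\rm Ind}(s)$, so we may take $N=\lceil(1+\eps)N_*\rceil$. The right-hand side of \eqref{eq:union} is then at most
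$$
\Big(\frac{e^2}{1-\beta}\cdot\frac Ns\cdot\Big(\frac ns\Big)^{-\eps}\Big)^s.
$$
This is at most $e^{-3s}$ if $K$ is large, because $N/s\leq c(\beta)\log(n/s)$.

We turn to the example, which multiplies spiky variables, similar to those of \cite{LM14}, by a gaussian vector of low rank. The low-rank part is responsible for the small ball property on short supports, and the spikes are responsible for it on long ones. The same division of labour appears in Dvir's example of a good code with a non-rigid generating matrix \cite{Dvir}.

Define $\delta\in(0,1)$ by $(1-\delta)^s=(1-\beta)^{1+\eps/2}$. Fix unit vectors $a_1,\ldots,a_n\in\R^{s-1}$, any $s-1$ of which are linearly independent. Let $g$ be a standard gaussian vector in $\R^{s-1}$, let $\eta_j$ be $\{0,1\}$-valued with mean $\delta$, and let $\zeta_j$ be exponential with mean $1$, all of them independent. Set
$$
z_j=1-\frac{\eta_j\zeta_j}{\delta},\qquad x_j=\frac{z_j}{\norm{z_1}_{L_2}}\inr{g,a_j}.
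$$
The $z_j$ are independent and centred, so $X$ is isotropic. It is symmetric because $g$ is.

Fix $t\neq0$. Up to a null event, $\inr{X,t}=0$ only if $\sum_jt_jz_ja_j=0$. If $t\in\Sigma_{s-1}$, this has probability zero, since $z_j\neq0$ almost surely. Otherwise, with probability at least $1-(1-\delta)^s$ there is some $j$ in the support of $t$ with $\eta_j=1$. Given all the variables except $\zeta_j$, at most one value of $\zeta_j$ then makes the sum vanish. In both cases $P(\inr{X,t}\neq0)>\beta$. The sets
$$
\{t\in S^{n-1}:P(|\inr{X,t}|>u)>\beta\},\qquad u>0,
$$
are open by Fatou's lemma, and increase to $S^{n-1}$ as $u\downarrow0$. By compactness one of them is the whole sphere, which gives the small ball property.

Now let $N\leq(1-\eps)N_*$, and denote by $g_i$ and $\eta_{ij}$ the variables used in the $i$-th row. The number of indices $j$ such that $\eta_{ij}=0$ for all $i\leq N$ is binomial, with mean
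$$
n(1-\delta)^N\geq n(n/s)^{-(1-\eps)(1+\eps/2)}\geq s(n/s)^{\eps/2}\geq8s
$$
if $K$ is large. By Chernoff's inequality, there are at least $s$ such indices with probability at least $1-e^{-3s}$. The corresponding columns of $\Gamma$ lie in $\{(\inr{g_i,a})_{i\leq N}:a\in\R^{s-1}\}$, which has dimension at most $s-1$. Thus ${\rm Ind}(s)$ fails.
\endproof

\section{Proof of Theorem~B}\label{sec:B}

From here on, $X$ is as in Theorem~B, and all constants, including those implicit in $\lesssim$, depend only on $\kappa$. Put $\gamma=(8\kappa^2)^{-2}$, and let $\lambda_*=\lambda_*(\kappa)$ be sufficiently large. We write $t_I$ for the vector that agrees with $t$ on $I$ and vanishes elsewhere. By the Paley--Zygmund inequality and \eqref{eq:moments} with $q=4$,
\begin{equation}\label{eq:PZ}
P\big(|\inr{X,t}|>\norm{t}_2/2\big)\geq2\gamma\qquad\text{for every }t\neq0.
\end{equation}

For $I\subset\{1,\ldots,n\}$ and $\lambda\geq1$, let $\cN(I,\lambda)$ be the set of $t\in\Sigma_s$ that are supported in $I$, satisfy $\norm{t}_2\leq1$, and have all their coordinates in $\lambda^{-8}s^{-1/2}\mathbb Z$. If $m\geq\max\{|I|,s\}$ and $1\leq s'\leq s$, counting supports and lattice points gives
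\begin{equation}\label{eq:net}
|\cN(I,\lambda)\cap\Sigma_{s'}|\leq\Big(\frac{em}{s'}\Big)^{s'}\Big(c\lambda^8\sqrt{s/s'}\Big)^{s'}.
\end{equation}

The main step is the following dichotomy, which is proved in Section~\ref{sec:key}.

\begin{Lemma}\label{lem:key}
Let $|I|\leq m$, $\lambda\geq\lambda_*$ and $\lambda^{200}\leq\min\{p,s,m/s\}$. There are a family $\cC$ of subsets of $I$ of cardinality at most $\sqrt{ms}$, and a family $\cG$ of Borel sets $G\subset\R^n$ with $P(X\in G)\geq\gamma$, such that
$$
|\cC|,\ |\cG|\leq\exp\big(\lambda^{-1}s\log(m/s)\big),
$$
and every $t\in\cN(I,\lambda)$ satisfies at least one of the following:
\begin{description}
\item{(i)} $\norm{t-t_C}_2\leq\lambda^{-4}$ for some $C\in\cC$;
\item{(ii)} $P\big(X\in G,\ |\inr{X,t}|\leq\lambda^{-6}\big)\leq4/\lambda$ for some $G\in\cG$.
\end{description}
\end{Lemma}

In case (ii), each measurement that falls in $G$ contributes about $\log\lambda$ to the exponent in a union bound, rather than a constant. In case (i), the entropy of the support is halved and the lemma can be applied again.

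\vskip0.3cm
\noindent{\bf Proof of Theorem B.} Let $\lambda_0=\min\{p,s,n/s\}^{1/200}$. If $\lambda_0<\lambda_*^2$, the denominator in Theorem~B is bounded by a constant, and the claim follows from \eqref{eq:PZ} and \eqref{eq:union}.

Assume that $\lambda_0\geq\lambda_*^2$, and set
$$
\lambda_\ell=\lambda_0^{2^{-\ell}},\qquad m_\ell=s(n/s)^{2^{-\ell}},\qquad\Lambda=\frac{s\log(n/s)}{\log\lambda_0}.
$$
Let $L\geq1$ be the index for which $\lambda_*\leq\lambda_L<\lambda_*^2$. Then
$$
m_{\ell+1}=\sqrt{m_\ell s},\qquad\lambda_\ell^{200}\leq\min\{p,s,m_\ell/s\},\qquad s\log(m_\ell/s)=\Lambda\log\lambda_\ell,
$$
and $\Lambda\geq200s$. By the choice of $c_1$ we may assume that $N\geq c_3\Lambda$, where $c_3$ is a large constant chosen after $\lambda_*$.

Let $\cC_0=\{\{1,\ldots,n\}\}$. For $\ell<L$, apply Lemma~\ref{lem:key} to each $I\in\cC_\ell$ with parameters $m_\ell$ and $\lambda_\ell$, and let $\cC_{\ell+1}$ and $\cG_\ell$ be the unions of the resulting families. Since $\sum_{\ell\leq L}\lambda_\ell^{-1}\log\lambda_\ell\leq1$, each $\cC_\ell$ and each $\cG_\ell$ has at most $e^\Lambda$ members. By \eqref{eq:net}, the set $\cN_\ell=\bigcup_{I\in\cC_\ell}\cN(I,\lambda_\ell)$ satisfies $|\cN_\ell|\leq\lambda_\ell^{2\Lambda}$.

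Write $[t]_\ell$ for the vector obtained by rounding the coordinates of $t$ towards zero, to multiples of $\lambda_\ell^{-8}s^{-1/2}$. Call a unit vector $t$ \emph{critical} if there are a set $S$ of at most $s$ columns and a set $R$ of $|S|-1$ rows such that $t$ spans the space of vectors supported in $S$ and orthogonal to $(X_i)_{i\in R}$.

We claim that the following hold simultaneously with probability at least $1-\exp(-c_2N)$.
\begin{description}
\item{(a)} For every $\ell<L$ and $G\in\cG_\ell$, at least $\gamma N/2$ indices satisfy $X_i\in G$.
\item{(b)} If $\ell<L$, and $t\in\cN_\ell$ and $G\in\cG_\ell$ satisfy the inequality in (ii) with $\lambda=\lambda_\ell$, then at most $\gamma N/8$ indices satisfy both $X_i\in G$ and $|\inr{X_i,t}|\leq\lambda_\ell^{-6}$.
\item{(c)} If $t\in\cN_L$ and $\norm{t}_2\geq1/2$, at least $\gamma N$ indices satisfy $|\inr{X_i,t}|>1/4$.
\item{(d)} If $1\leq\ell\leq L$ and $z\in\cN_{\ell-1}-\cN_\ell$, at most $N/\sqrt{\lambda_\ell}$ indices satisfy $|\inr{X_i,z}|>\lambda_\ell\norm{z}_2/2$.
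\item{(e)} If $t$ is critical and $z=t-[t]_0$, at most $s+N/\sqrt{\lambda_0}$ indices satisfy $|\inr{X_i,z}|>\lambda_0\norm{z}_2/2$.
\end{description}

Indeed, by Chernoff's inequality and \eqref{eq:PZ}, (a) and (c) fail with probabilities at most $Le^{\Lambda-\gamma N/8}$ and $\lambda_*^{4\Lambda}e^{-\gamma N/4}$, and $L\leq s$. Property (b) fails with probability at most
$$
\sum_{\ell<L}\lambda_\ell^{3\Lambda}\,2^N(4/\lambda_\ell)^{\gamma N/8}\leq\sum_{\ell<L}\lambda_\ell^{-\gamma N/16}.
$$
By \eqref{eq:moments} with $q=\lambda_\ell$, we have $P(|\inr{X,z}|>\lambda_\ell\norm{z}_2/2)\leq e^{-\lambda_\ell}$ for any fixed $z$. Hence (d) fails with probability at most $\sum_{\ell=1}^L\lambda_\ell^{6\Lambda}2^N\exp(-\sqrt{\lambda_\ell}N)$. For (e), there are at most $\lambda_0^{2\Lambda}2^N$ pairs $(S,R)$. For each pair, the rows in $R$ determine $z$ up to sign, and the other rows are independent of them. So (e) fails with probability at most $\lambda_0^{2\Lambda}4^N\exp(-\sqrt{\lambda_0}N)$. These bounds add up to at most $\exp(-c_2N)$, as claimed.

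Suppose that (a)--(e) hold and that ${\rm Ind}(s)$ fails. A smallest dependent set $S$ of columns has rank $|S|-1$, so there is a critical vector $t$ in $\ker\Gamma$.

Put $I_0=\{1,\ldots,n\}$ and $t^0=[t]_0$. Given $I_\ell\in\cC_\ell$ and $t^\ell\in\cN(I_\ell,\lambda_\ell)$, stop if $\ell=L$ or if $t^\ell$ satisfies (ii). Otherwise, let $I_{\ell+1}$ be the set provided by (i), and let $t^{\ell+1}=[(t^\ell)_{I_{\ell+1}}]_{\ell+1}$. Then
$$
\norm{t-t^0}_2\leq\lambda_0^{-8},\qquad\norm{t^\ell-t^{\ell+1}}_2\leq\lambda_\ell^{-4}+\lambda_{\ell+1}^{-8}=2\lambda_{\ell+1}^{-8}.
$$
Let $\ell$ be the index at which the construction stops. Since $\Gamma t=0$, properties (d) and (e) show that
$$
|\inr{X_i,t^\ell}|\leq\sum_{k\leq\ell}\lambda_k^{-7}\leq\lambda_\ell^{-6}
$$
for all but at most $s+N\sum_{k\leq L}\lambda_k^{-1/2}\leq\gamma N/8$ indices $i$.

If $\ell<L$, then (a) and (b) give at least $3\gamma N/8$ indices for which this inequality is false. If $\ell=L$, then $\norm{t^L}_2\geq1/2$, and (c) gives at least $\gamma N$ such indices. Either way we have a contradiction.
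\endproof

\section{Proof of Lemma~\ref{lem:key}}\label{sec:key}

The restriction of $X$ to $I$ is isotropic and satisfies \eqref{eq:moments}, so we work in $\R^I$ and keep the name $X$. Isotropy gives Bessel's inequality:
\begin{equation}\label{eq:Bessel}
\norm{\E[f(X)X]}_2\leq\norm{f(X)}_{L_2}.
\end{equation}
Set
$$
\theta=\lambda^6,\qquad\rho=\lambda^{-4},\qquad\mu=\lambda^2/\sqrt s,\qquad q=\lambda^{21}.
$$

Let $\nu$ be the probability measure with density $\theta^{-1}(1-|\tau|/\theta)_+$. Its Fourier transform is the Fej\'er kernel $\Phi(w)=\big(\sin(\theta w/2)/(\theta w/2)\big)^2$, which is nonnegative and is at least $1/2$ for $|w|\leq1/\theta$. With $D=\{1\leq|\tau|\leq\theta\}$, define the real functions
$$
\psi(w)=\int_De^{\ii\tau w}\,d\nu(\tau),\qquad\Psi(w)=\int_D\frac{e^{\ii\tau w}}{\ii\tau}\,d\nu(\tau).
$$
They satisfy
\begin{equation}\label{eq:kernel}
|\psi|\leq1,\qquad|\psi-\Phi|\leq\frac2\theta,\qquad|\Psi|\leq\int_D\frac{d\nu(\tau)}{|\tau|}\leq\frac{2\log\theta}{\theta}\leq1.
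\end{equation}

Fix $t\in\cN(I,\lambda)$ and put $W=\inr{X,t}$. Let $v$ be the part of $t$ on the coordinates with $|t_j|\leq\mu$. Let $(\xi_j)_{j\in I}$ be independent $\{0,1\}$-valued variables with mean $\rho$, independent of $X$, and set
$$
t^\xi=(t-v)+(\xi_jv_j)_{j\in I},\qquad\hat t=(t-v)+\rho^{-1}(\xi_jv_j)_{j\in I}.
$$
We call $t^\xi$ a fingerprint of $t$. It belongs to $\cN(I,\lambda)$, and
\begin{equation}\label{eq:support}
\E_\xi|{\rm supp}(t^\xi)|\leq\mu^{-2}+\rho s=2s/\lambda^4.
\end{equation}
The fingerprint determines both $t-v$ and $\hat t$, since $t-v$ consists of the coordinates of $t^\xi$ that exceed $\mu$ in absolute value.

The fingerprint does not determine $W$. Nevertheless, the next lemma shows that it determines the correlations of $\psi(W)\inr{X,\hat t-t}$ with the coordinates of $X$, up to a controlled error.

\begin{Lemma}\label{lem:sample}
There is a bounded real function $F_\xi$ on $\R^I$, depending on $t$ and $\xi$ only through $t^\xi$, with the following property. Let $\omega$ be a Borel function with $|\omega|\leq\lambda$ and let $T$ be a matrix with $\norm{T}_{2\to2}\leq2$, neither depending on $\xi$. Then
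$$
\Delta=\E_X\Big[\omega(X)\big(F_\xi(X)-\psi(W)\inr{X,\hat t-t}\big)TX\Big]
$$
satisfies
$$
\E_\xi\norm{\Delta}_2^2\lesssim\lambda^{-9}+\lambda^{50}\frac{\sqrt{{\rm rank}(T)}}{s}.
$$
\end{Lemma}

\proof
Put $Y_j=v_jx_j$ and $Q=\sum_jY_j^2$. If $(g_j)$ are independent standard gaussian variables, independent of $X$, then \eqref{eq:moments} and gaussian concentration give
$$
\sqrt q\,\|Q^{1/2}\|_{L_q}\lesssim\Big\|\sum_jg_jv_jx_j\Big\|_{L_q}\lesssim\sqrt q\,\Big\|\Big(\sum_jg_j^2v_j^2\Big)^{1/2}\Big\|_{L_q}\lesssim\sqrt q\,(1+\mu\sqrt q).
$$
Since $\mu\sqrt q\leq1$, there is a constant $b\geq1$ such that the event $\Omega=\{Q\leq b\}$ satisfies $P(\Omega^c)\leq e^{-q}$. Set $B=\exp(b\theta^2/\rho^2)=\exp(b\lambda^{20})$, and note that $Be^{-q/4}\leq1/\theta$.

For $\tau\in D$, let
$$
H_\tau=e^{\ii\tau\inr{X,t-v}}\prod_j\Big(1+\rho^{-1}\big(e^{\ii\tau\xi_jY_j}-1\big)\Big),\qquad H=\int_D\frac{H_\tau}{\ii\tau}\,d\nu(\tau),
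$$
and define $F_\xi(X)=H\one_{\{|H|\leq B\}}$. This function is real and is determined by $t^\xi$. Since $|1+\rho^{-1}(e^{\ii y}-1)|^2\leq1+y^2/\rho^2$ for real $y$, we have $|H_\tau|\leq B$ on $\Omega$. Thus $F_\xi(X)=H$ on $\Omega$.

Put $\chi_j=\xi_j/\rho-1$ and $w_j=1-e^{-\ii\tau Y_j}$. Then $\inr{X,\hat t-t}=\sum_j\chi_jY_j$, and
$$
H_\tau=e^{\ii\tau W}\prod_j(1+\chi_jw_j)=e^{\ii\tau W}\big(1+\ii\tau\inr{X,\hat t-t}+R_\tau\big),
$$
where
$$
R_\tau=\sum_j\chi_jr_j+\sum_{J\subset I,\,|J|\geq2}\ \prod_{j\in J}\chi_jw_j,\qquad r_j=w_j-\ii\tau Y_j.
$$
Consequently, $F_\xi(X)-\psi(W)\inr{X,\hat t-t}$ equals
\begin{equation}\label{eq:three}
\one_\Omega\Psi(W)+\one_{\Omega^c}\big(F_\xi(X)-\psi(W)\inr{X,\hat t-t}\big)+\one_\Omega\int_D\frac{e^{\ii\tau W}R_\tau}{\ii\tau}\,d\nu(\tau).
\end{equation}

The first term is bounded by $2\theta^{-1}\log\theta$. The mean square of the second, with respect to $X$ and $\xi$, is at most
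$$
2B^2e^{-q}+2\rho^{-1}\E Q\one_{\Omega^c}\lesssim B^2e^{-q}+\rho^{-1}e^{-q/2}\lesssim\theta^{-2}.
$$
By \eqref{eq:Bessel}, these two terms contribute $\lesssim\lambda^2\theta^{-2}\log^2\theta\lesssim\lambda^{-9}$ to $\E_\xi\norm{\Delta}_2^2$.

For the third term, Minkowski's inequality and \eqref{eq:kernel} allow us to fix $\tau\in D$. Let $X'$ be an independent copy of $X$, and mark with a prime the quantities associated with it. Set $K=\E_\xi R_\tau\overline{R'_\tau}$. By isotropy, $\E\inr{TX,TX'}^2=\|T^\top T\|_{HS}^2\leq16\,{\rm rank}(T)$. Expanding the square and applying the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
\E_\xi\norm{\E_X\big[\omega(X)\one_\Omega e^{\ii\tau W}R_\tau\,TX\big]}_2^2\leq4\lambda^2\sqrt{{\rm rank}(T)}\,\norm{K\one_{\Omega\cap\Omega'}}_{L_2}.
\end{equation}
It remains to show that the last norm is $\lesssim\lambda^{48}/s$.

The $\chi_j$ are independent and centred, with variance $\sigma=\rho^{-1}-1$. Hence, with $u_j=\sigma w_j\overline{w'_j}$,
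\begin{equation}\label{eq:K}
K=\sigma\sum_jr_j\overline{r'_j}+\Big(\prod_j(1+u_j)-1-\sum_ju_j\Big).
\end{equation}
Define
$$
U=\frac{\theta^3}{\rho}\bigg(\Big|\sum_jY_jY'_j\Big|+\sum_j\big(Y_j^2|Y'_j|+|Y_j|Y_j'^2\big)+\Big(\sum_jY_j^2Y_j'^2\Big)^{1/2}\bigg).
$$
We have $|w_j|\leq\theta|Y_j|$, $|r_j|\leq\theta^2Y_j^2/2$ and $w_j\overline{w'_j}=\tau^2Y_jY'_j+r_j\overline{w'_j}+\ii\tau Y_j\overline{r'_j}$. Therefore
$$
\Big|\sum_ju_j\Big|\leq U,\qquad\sum_j|u_j|^2\leq U^2,\qquad\sigma\sum_j|r_jr'_j|\leq U^2.
$$
If $U=0$ then $K=0$. Otherwise, the inequality $|1+y|\leq\exp({\rm Re}\,y+|y|^2/2)$ shows that the polynomial $z\mapsto\prod_j(1+zu_j)$ is bounded by $e^2$ on the circle $|z|=1/U$. By Cauchy's estimate, its $k$-th coefficient has modulus at most $e^2U^k$. So the bracket in \eqref{eq:K} has modulus at most $2e^2U^2$ when $U\leq1/2$. On $\Omega\cap\Omega'$ its modulus is always at most $\exp(\sum_j|u_j|)\leq B$. Thus
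\begin{equation}\label{eq:KU}
|K|\one_{\Omega\cap\Omega'}\lesssim U^2\big(1+B\one_{\{U>1/2\}}\big).
\end{equation}

Let $2\leq r\leq q$. Conditioning on $X'$ and using \eqref{eq:moments} twice,
$$
\Big\|\sum_jY_jY'_j\Big\|_{L_r}\leq\kappa\sqrt r\,\Big\|\Big(\sum_jv_j^4x_j'^2\Big)^{1/2}\Big\|_{L_r}\leq\kappa^2r\Big(\sum_jv_j^4\Big)^{1/2}\leq\kappa^2r\mu.
$$
Since $2q\leq p$, the triangle inequality bounds the $L_r$ norms of the other two terms in $U$ by $cr^{3/2}\sum_j|v_j|^3\leq cr^{3/2}\mu$ and by $cr\mu$. Hence
$$
\norm{U}_{L_r}\lesssim r^{3/2}\theta^3\mu/\rho=r^{3/2}\lambda^{24}/\sqrt s.
$$
Taking $r=q$ and recalling that $s\geq\lambda^{200}$, we get $P(U>1/2)\leq e^{-q}$. Now \eqref{eq:KU} yields
$$
\norm{K\one_{\Omega\cap\Omega'}}_{L_2}\lesssim\norm{U}_{L_4}^2+Be^{-q/4}\norm{U}_{L_8}^2\lesssim\lambda^{48}/s,
$$
as required.
\endproof

The next step is to choose $\omega$ and $T$ from a short list, so that the matrix $T\,\E[\omega(X)\psi(W)XX^\top]$ is entrywise close to the identity. When this attempt fails, it produces the set $G$ of alternative (ii).

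For a Borel function $\pi:\R^I\to[-1,1]$, let $G_\pi=\{\pi\leq1/\lambda\}$. Let $\omega_\pi$ equal $0$ on $G_\pi$ and $1/\pi$ elsewhere, so that $0\leq\omega_\pi\leq\lambda$, and put
$$
A_\pi=\E\big[\one_{\{X\notin G_\pi\}}XX^\top\big]=\E\big[\omega_\pi(X)\pi(X)XX^\top\big].
$$
If $P(X\in G_\pi)<\gamma$, then $\E\one_{\{X\in G_\pi\}}\inr{X,z}^2\leq4\kappa^2\sqrt\gamma=1/2$ for every unit vector $z$. In that case $A_\pi$ is invertible and $\|A_\pi^{-1}\|_{2\to2}\leq2$.

The \emph{tests} of $\pi$ are the function $\one_{G_\pi}$ and, if $P(X\in G_\pi)<\gamma$, also the functions
$$
x\mapsto\lambda^{-2}\omega_\pi(x)\,(A_\pi^{-1}x)_j\,x_k,\qquad j,k\in I.
$$
The latter have $L_2$ norm at most $8\kappa^2/\lambda$, so every test $\varphi$ satisfies $\norm{\varphi(X)}_{L_2}\leq1$. The next lemma follows the argument of \cite{TTV}, with tests that depend on the current approximation.

\begin{Lemma}\label{lem:boost}
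There is a family $\Pi$ of Borel functions $\pi:\R^I\to[-1,1]$, with $\log|\Pi|\lesssim\lambda^{26}\log m$, such that for every $t\in\R^I$ some $\pi\in\Pi$ satisfies
\begin{equation}\label{eq:tests}
\big|\E\big(\psi(\inr{X,t})-\pi(X)\big)\varphi(X)\big|\leq\lambda^{-13}\qquad\text{for every test $\varphi$ of $\pi$.}
\end{equation}
\end{Lemma}

\proof
Start from $\pi=0$. If a test $\varphi$ of $\pi$ violates \eqref{eq:tests}, replace $\pi$ by $\pi\pm\lambda^{-13}\varphi$, using the sign of the expectation in \eqref{eq:tests}, and truncate the result to $[-1,1]$. The first operation decreases $\E(\psi(\inr{X,t})-\pi(X))^2$ by at least $\lambda^{-26}$, and the second does not increase it. This quantity is initially at most $1$, so there are at most $\lambda^{26}$ steps.

The outcome is determined by the sequence of signs and indices of the tests used, without further reference to $t$. Hence there are at most $(2m^2+3)^{\lambda^{26}}$ possible outcomes.
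\endproof

\noindent{\bf Proof of Lemma~\ref{lem:key}.} Let $\cG$ consist of the sets $G_\pi$, $\pi\in\Pi$, with $P(X\in G_\pi)\geq\gamma$, viewed as cylinders in $\R^n$. Fix $t\in\cN(I,\lambda)$, and let $\pi$ be given by Lemma~\ref{lem:boost}.

If $P(X\in G_\pi)\geq\gamma$, then \eqref{eq:kernel} and \eqref{eq:tests} give
$$
\tfrac12P\big(X\in G_\pi,\ |W|\leq1/\theta\big)\leq\E\,\Phi(W)\one_{\{X\in G_\pi\}}\leq\frac1\lambda+\lambda^{-13}+\frac2\theta\leq\frac2\lambda,
$$
which is (ii).

Assume now that $P(X\in G_\pi)<\gamma$, and set
$$
M={\rm Id}-A_\pi^{-1}\E\big[\omega_\pi(X)\psi(W)XX^\top\big]=\E\big[(\pi(X)-\psi(W))\,\omega_\pi(X)\,(A_\pi^{-1}X)X^\top\big].
$$
The first expression shows that $\norm{M}_{2\to2}\leq3\lambda$. The second, with \eqref{eq:tests}, shows that $|M_{jk}|\leq\lambda^{-11}$ for all $j,k$.

Put $h=\lambda^{-5}/\sqrt s$, and define
$$
y=\hat t-\E_X\big[\omega_\pi(X)F_\xi(X)A_\pi^{-1}X\big],\qquad C(\pi,t^\xi)=\{j\in I:|y_j|\geq h/4\}.
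$$
The vector $y$, and therefore the set $C(\pi,t^\xi)$, depends only on $\pi$ and on the fingerprint. We show that this set is small, and that most of the mass of $t$ sits on coordinates that belong to it with probability at least $1/16$.

Let $\Delta$ be the vector in Lemma~\ref{lem:sample} for $\omega=\omega_\pi$ and $T=A_\pi^{-1}$. Then $y=\hat t-({\rm Id}-M)(\hat t-t)-\Delta$, that is,
$$
y=t+Z-\Delta,\qquad\text{where }Z=M(\hat t-t).
$$
Since $\E_\xi\norm{Z}_2^2\leq9\lambda^2/\rho$, Lemma~\ref{lem:sample} gives $\E_\xi\norm{y}_2^2\lesssim\lambda^{50}(1+\sqrt m/s)$. As both $s$ and $m/s$ are at least $\lambda^{200}$,
\begin{equation}\label{eq:size}
\E_\xi|C(\pi,t^\xi)|\leq16h^{-2}\,\E_\xi\norm{y}_2^2\lesssim\lambda^{60}(s+\sqrt m)\lesssim\lambda^{-40}\sqrt{ms}.
\end{equation}
Let $S$ be the support of $t$. Applying Lemma~\ref{lem:sample} to $A_\pi^{-1}$ followed by the coordinate projection onto $S$, we also get
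$$
\E_\xi\norm{\Delta_S}_2^2\lesssim\lambda^{-9}+\lambda^{50}/\sqrt s\lesssim\lambda^{-9}.
$$

Call $j\in S$ \emph{good} if $|t_j|\geq h$ and $\E_\xi\Delta_j^2\leq t_j^2/512$. The other coordinates satisfy
\begin{equation}\label{eq:bad}
\sum_{j\in S\text{ not good}}t_j^2\leq sh^2+512\,\E_\xi\norm{\Delta_S}_2^2\lesssim\lambda^{-9}.
\end{equation}
Fix a good $j$. The variable $Z_j=\sum_kM_{jk}v_k(\xi_k/\rho-1)$ is a sum of independent centred terms, each bounded by $\lambda^{-11}\mu/\rho=h\leq|t_j|$. If $V=\E_\xi Z_j^2$, it follows that $|\E_\xi Z_j^3|\leq|t_j|V$ and $\E_\xi Z_j^4\leq3V^2+t_j^2V$. Hence
$$
\E_\xi(t_j+Z_j)^4\leq t_j^4+11t_j^2V+3V^2\leq6\big(\E_\xi(t_j+Z_j)^2\big)^2.
$$
By the Paley--Zygmund inequality, $|t_j+Z_j|\geq|t_j|/2$ with probability at least $3/32$. By Chebyshev's inequality, $|\Delta_j|>|t_j|/4$ with probability at most $1/32$. Therefore
\begin{equation}\label{eq:hit}
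P_\xi\big(j\in C(\pi,t^\xi)\big)\geq1/16.
\end{equation}

Take $\lceil\lambda\rceil$ independent fingerprints of $t$, and let $C$ be the union of the corresponding sets $C(\pi,t^\xi)$. By \eqref{eq:bad} and \eqref{eq:hit},
$$
\E\norm{t-t_C}_2^2\lesssim\lambda^{-9}+(15/16)^\lambda\lesssim\lambda^{-9}.
$$
By \eqref{eq:size}, $\E|C|\lesssim\lambda^{-39}\sqrt{ms}$. By \eqref{eq:support}, the expected sum of the support sizes of the fingerprints is $\lesssim s/\lambda^3$. Since $\lambda\geq\lambda_*$, Markov's inequality gives a realization in which
$$
\norm{t-t_C}_2\leq\lambda^{-4},\qquad|C|\leq\sqrt{ms},
$$
and every fingerprint is $s'$-sparse, where $s'=\lceil s/\lambda^{5/2}\rceil$.

Let $\cC$ be the family of all the sets $C$ that arise in this way as $t$ varies, so that (i) holds in the present case. Each $C$ is determined by a member of $\Pi$ and by $\lceil\lambda\rceil$ members of $\cN(I,\lambda)\cap\Sigma_{s'}$. By \eqref{eq:net} and Lemma~\ref{lem:boost}, the logarithm of the number of such choices is
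$$
\lesssim\lambda^{26}\log m+\lambda s'\log(m/s)\lesssim\lambda^{-3/2}s\log(m/s).
$$
Here we used $\lambda\leq m/s$, $\log m\leq2\log s\cdot\log(m/s)$ and $s\geq\lambda^{200}$. For $\lambda\geq\lambda_*$, this is at most $\lambda^{-1}s\log(m/s)$. The same estimate applies to $\cG$, because $|\cG|\leq|\Pi|$.
\endproof

\end{document}
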